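# Spectral Risk Bounds for Operator-valued Large-margin Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear operator $T$ on a Hilbert space declares two inputs similar if their images lie within distance one. The risk bound of Maurer (2008) for this classifier, and the sharper one which follows from the optimal theory of halfspaces, measure complexity by the sum of the squared eigenvalues of $T^*T$. We show that this sum can be replaced by a smaller one: eigenvalues above one enter only linearly, and eigenvalues below half the margin do not enter at all. The resulting bounds are dimension free, and they are accompanied by lower bounds for each individual spectrum. They lead to a convex regularizer which, on an explicit problem, needs only the square root of the number of examples required by Hilbert-Schmidt regularization.

**Keywords:** learning similarity, metric learning, margin bounds, lower bounds

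## 1. Introduction

Objects of different kinds often differ very little, and a rule which tells them apart by measuring a distance has to magnify the few differences that matter. If two dissimilar inputs are at distance $\varepsilon$, an operator $T$ can move them a unit apart only if $T^*T$ has an eigenvalue of at least $\varepsilon^{-2}$. Large eigenvalues are thus to be expected, and one would like to know how many examples they cost.

The usual answer comes from regarding $T^*T$ as the weight vector of a linear classifier. Each eigenvalue then costs its square. This reasoning makes no use of the fact that a squared distance is a sum of nonnegative terms. These terms cannot cancel, so near the decision boundary none of them is large. In this paper we turn that observation into risk bounds and show that the costs it assigns to the eigenvalues are the right ones.

### 1.1 The Framework

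We work in the setting of Maurer (2008).

**Assumption 1:** The inputs belong to a set $\mathcal X$ of diameter at most one in a real separable Hilbert space $H$.

**Assumption 2:** Labeled pairs $(x,x',r)$ are drawn from a probability measure $\rho$ on $\mathcal X^2\times\{-1,1\}$, called the pair oracle. The label $r=1$ means "similar". The learner sees a sample $S\sim\rho^m$.

We write $z=x-x'$, so that $\|z\|\le1$. The *margin* of an operator $T$ on a labeled pair is $r(1-\|Tz\|^2)$. The risk, its empirical estimate for a function $\psi\ge1_{(-\infty,0]}$, and the empirical margin error are

$$R(T)=\Pr\{r(1-\|Tz\|^2)\le0\},\qquad \hat R_\psi(T,S)=\frac1m\sum_{i=1}^m\psi\big(r_i(1-\|Tz_i\|^2)\big),$$

$$\hat R^\gamma(T,S)=\frac1m\big|\{i:r_i(1-\|Tz_i\|^2)<\gamma\}\big|.$$

The main example of $\psi$ is the hinge loss $h_\gamma(t)=(1-t/\gamma)_+$.

Let $\psi$ have Lipschitz constant $L$ and let $\|\cdot\|_2$ denote the Hilbert-Schmidt norm. Theorem 1 of Maurer (2008) states that, with probability at least $1-\delta$, all $T$ of finite rank with $\|T^*T\|_2\ge1$ satisfy

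$$R(T)\le\hat R_\psi(T,S)+\frac{4L\|T^*T\|_2+\sqrt{(1/2)\ln(2\|T^*T\|_2/\delta)}}{\sqrt m}.\tag{1}$$

### 1.2 Risk Bounds in Terms of the Spectrum

By the *spectrum* of a compact operator $T$ we mean the sequence $\lambda=(\lambda_1\ge\lambda_2\ge\dots)$ of positive eigenvalues of $T^*T$, with multiplicities, continued by zeros if necessary.

**Theorem 1** *Let $\psi\ge1_{(-\infty,0]}$ have Lipschitz constant $L>0$, put $\kappa=2\pi(1+1/L)$, and define*

$$N_m(T)=\Big(\sum_{j=1}^m\min\{\lambda_j^2,\kappa\lambda_j\}\Big)^{1/2}.$$

*For $\delta\in(0,1)$, with probability at least $1-\delta$, every compact operator $T$ satisfies*

$$R(T)\le\hat R_\psi(T,S)+\frac{4\max\{1,L\,N_m(T)\}+\sqrt{(1/2)\ln(1/\delta)}}{\sqrt m}.$$

Since $N_m(T)\le\|T^*T\|_2$, this implies (1) whenever $L\|T^*T\|_2\ge1$, and in particular whenever $L\ge1$. But we also have $N_m(T)\le\sqrt\kappa\,\|T\|_2$. When $T$ is scaled up, the new complexity term grows linearly and the one in (1) grows quadratically.

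When the empirical error is small there is a faster rate. To state it we set

$$\omega(t)=\min\{t,t^2\},\qquad d(\lambda,s)=\sum_{j}\left\lfloor\frac{\omega(\lambda_j)}{s^2}\right\rfloor\quad(s>0).$$

The integer $d(\lambda,s)$ plays the part of a dimension at scale $s$. Eigenvalues smaller than $s$ contribute nothing to it, so it is finite for every compact operator.

**Theorem 2** *There is a universal constant $C$ such that for $\delta\in(0,1)$ the following holds with probability at least $1-\delta$. For every $\gamma\in(0,1]$ and every compact $T$ whose spectrum satisfies $d:=\max\{1,d(\lambda,\gamma/2)\}\le m$, we have, with $p=\hat R^\gamma(T,S)$,*

$$R(T)\le p+C\left(\sqrt{p\,\frac{d\ln(e/p)+\ln(1/\delta)}m}+\frac{d\ln(em/d)+\ln(1/\delta)}m\right).$$

Here $p\ln(e/p)=0$ for $p=0$. The strongest earlier bound of this kind known to us is the theorem of Larsen and Schalburg (2025), which is optimal for halfspaces. Applied to the weight vector $T^*T$ it gives the same formula with $(1+\|T^*T\|_2^2)/\gamma^2$ in place of $d$. Our $d$ is never more than four times that quantity, and it can be far smaller:

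- If $T^*T$ has $k$ nonzero eigenvalues, all equal to $B\ge1$, then $d$ is of order $kB/\gamma^2$ instead of $kB^2/\gamma^2$.
- If $\lambda_j=2j^{-1/3}$, then $d$ is of order $\gamma^{-3}$, although $\|T^*T\|_2=\infty$.

### 1.3 Optimality and Regularization

Lower bounds are commonly proved for a ball in some norm, and then concern only the worst operators in the ball. Ours apply even if the whole spectrum is prescribed and only the eigenvectors are unknown. If $\lambda_1<1$ then $T$ calls all pairs similar, so we consider $\lambda_1>1$.

**Theorem 3** *Let $H$ be infinite-dimensional and let $\mathcal X$ be its closed ball of radius $1/2$ about the origin. Let $\lambda$ be a nonincreasing sequence with limit zero and $\lambda_1>1$, and let $\mathcal O(\lambda)$ be the set of compact operators with spectrum $\lambda$. Put $a=(1-1/\lambda_1)/2$. For all $m\ge1$ and $\gamma\in(0,1]$ the following hold, with a universal constant $c>0$.*

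*(i) There is an oracle such that, with probability at least $1/2$, some $T\in\mathcal O(\lambda)$ satisfies*

$$R(T)\ge\hat R_{h_\gamma}(T,S)+c\min\Big\{1,\frac{a\,L\,N_m(T)}{\sqrt m}\Big\},\qquad L=1/\gamma.$$

*(ii) Let $\tau\in[0,1]$ and suppose that $d:=\min\{m,d(\lambda,\gamma/a)\}\ge1$. There is an oracle such that, with probability at least $1/2$, some $T\in\mathcal O(\lambda)$ satisfies $\hat R^\gamma(T,S)\le\tau$ and*

$$R(T)\ge\hat R^\gamma(T,S)+c\left(\sqrt{\frac{\tau d\ln(e/\tau)}m}+\frac{d\ln(em/d)}m\right).$$

*(iii) Let $m\le d(\lambda,2\gamma/a)/4$. For every learning algorithm there is an oracle on which its expected risk is at least $1/4$, although some $T\in\mathcal O(\lambda)$ has margin at least $\gamma$ almost surely.*

Suppose that $\lambda_1\ge2$, so that $a\ge1/4$, and that the confidence is fixed. By (i), Theorem 1 is optimal up to a universal factor for every such spectrum and every $L\ge1$. By (ii) the same is true of Theorem 2, logarithms included, except that the dimension is evaluated at scale $\gamma/2$ in the upper bound and at scale $4\gamma$ in the lower bound. These two dimensions differ by a factor of at most 128 if, for example, $\gamma\le1/4$ and no eigenvalue lies in $[\gamma/2,4\gamma)$.

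The difference between (1) and Theorem 1 also shows in the algorithms they suggest. We will exhibit a problem on which Hilbert-Schmidt regularization needs order $B^2$ examples, while a convex regularizer derived from Theorem 1 needs order $B$.

Section 2 collects notation and known tools. Theorems 1 and 2 are proved in Section 3 and Theorem 3 in Section 4. Section 5 compares the two regularizers, and Section 6 discusses earlier work.

## 2. Notation and Preliminary Results

The results in this section are known. A table of notation is given in the appendix.

### 2.1 Positive Operators

For $z\in H$ let $Q_z$ be the operator $y\mapsto\langle y,z\rangle z$. For a compact positive operator $A$ with ordered eigenvalues $\lambda_j(A)$ we write

$$q_A(z)=\langle Az,z\rangle,\qquad\Omega(A)=\sum_j\omega(\lambda_j(A)).$$

We have $\|Q_z\|_2=\|z\|^2$, and $q_A(z)=\langle A,Q_z\rangle_2$ if $A$ is Hilbert-Schmidt. If $\Pi$ is an orthogonal projection, the min-max principle gives

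$$\lambda_j(\Pi A\Pi)\le\lambda_j(A)\quad\text{for all }j.\tag{2}$$

The operator $(A-s)_+$ is obtained by replacing each eigenvalue $t$ of $A$ by $(t-s)_+$. It has finite rank if $s>0$.

The compact operators are separable in operator norm, and the functions whose suprema we integrate are continuous on them, or are continuous functions on finite-dimensional spaces. These suprema are therefore measurable.

### 2.2 Rademacher Averages

For a function $f$ of $(z,r)$ let $Pf$ be its expectation and $\hat Pf$ its sample mean. The variables $\sigma_1,\dots,\sigma_m$ are independent uniform signs. The following form of the basic deviation bound is a rescaling of Theorem 5 in Maurer (2008); see also Bartlett and Mendelson (2002).

**Theorem 4** *Let the functions in $\mathcal F$ take values in a fixed interval of length $w$, and let $t>0$. With probability at least $1-e^{-t}$,*

$$\sup_{f\in\mathcal F}(Pf-\hat Pf)\le\frac2m\,\mathbb E\sup_{f\in\mathcal F}\sum_i\sigma_if(z_i,r_i)+w\sqrt{\frac t{2m}}.$$

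We use the contraction principle in a form which allows an additive term (Meir and Zhang, 2003).

**Theorem 5** *Let $u_0,\dots,u_m$ be real functions on a set $\Theta$ and let $\phi_1,\dots,\phi_m$ have Lipschitz constant $L$. Then*

$$\mathbb E\sup_{\theta}\Big[u_0(\theta)+\sum_{i=1}^m\sigma_i\phi_i(u_i(\theta))\Big]\le\mathbb E\sup_\theta\Big[u_0(\theta)+L\sum_{i=1}^m\sigma_iu_i(\theta)\Big].$$

Finally, if $y_1,\dots,y_m$ lie in the unit ball of a Hilbert space and $\eta>0$, completing the square gives

$$\mathbb E\sup_w\Big[\sum_i\sigma_i\langle w,y_i\rangle-\eta\|w\|^2\Big]=\frac1{4\eta}\,\mathbb E\Big\|\sum_i\sigma_iy_i\Big\|^2\le\frac m{4\eta}.\tag{3}$$

### 2.3 Change of Measure and Binomial Tails

The next lemma is a PAC-Bayesian inequality of the type found in Catoni (2007). We include the short proof.

**Lemma 6** *Let $\mu$ be a probability measure on a space $G$, let $F(g,z,r)$ be measurable with values in $[0,1]$, and let $\eta,t>0$. With probability at least $1-e^{-t}$, for every probability measure $\nu$ on $G$, the function $F_\nu=\int F(g,\cdot)\,d\nu(g)$ satisfies*

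$$PF_\nu\le(1+\eta)\hat PF_\nu+\Big(1+\frac1\eta\Big)\frac{\mathrm{KL}(\nu\|\mu)+t}m.$$

**Proof** Put $\eta'=\eta/(1+\eta)\le1-e^{-\eta}$. For fixed $g$, convexity gives $Pe^{-\eta F}\le1-\eta'PF\le e^{-\eta'PF}$. Hence $U(g)=m(\eta'PF(g,\cdot)-\eta\hat PF(g,\cdot))$ satisfies $\mathbb Ee^{U(g)}\le1$. By Markov's inequality, $\int e^Ud\mu\le e^t$ with probability at least $1-e^{-t}$. Now use $\int U\,d\nu\le\mathrm{KL}(\nu\|\mu)+\ln\int e^Ud\mu$ and divide by $m\eta'$. ■

For the lower bounds we need the reverse Chernoff bound of Klein and Young (2015) and the negative association of multinomial counts (Joag-Dev and Proschan, 1983).

**Lemma 7** *(i) Let $K$ be binomial with parameters $m$ and $u\in(0,1/2]$. If $\varepsilon\in(0,1/2]$ and $\varepsilon^2um\ge3$, then $\Pr\{K\le(1-\varepsilon)um\}\ge\exp(-9\varepsilon^2um)$.*

*(ii) If $K_1,\dots,K_M$ are distinct coordinates of a multinomial vector, then $\Pr\{\min_iK_i>t\}\le\prod_i\Pr\{K_i>t\}$ for every $t$.*

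## 3. Generalization Bounds

We first estimate a Rademacher average, which gives Theorem 1. We then combine this estimate with a Gaussian representation of the operator to obtain Theorem 2.

### 3.1 Clipped Quadratic Forms

A classifier does not need to know a distance once that distance is well above the threshold. The following lemma shows what is gained by forgetting it.

**Lemma 8** *Let $b>0$ and $\kappa=2\pi b$. Let $\phi_1,\dots,\phi_m:[0,\infty)\to\mathbb R$ have Lipschitz constant $L$ and be constant on $[b,\infty)$. Let $\mathcal A$ be the set of compact positive operators with $\sum_{j\le m}\min\{\lambda_j(A)^2,\kappa\lambda_j(A)\}\le B^2$. Then for $z_1,\dots,z_m$ in the unit ball*

$$\mathbb E\sup_{A\in\mathcal A}\sum_i\sigma_i\phi_i(q_A(z_i))\le LB\sqrt{2m}.$$

**Proof** Let $\Pi$ project onto the span of the $z_i$. Replacing $A$ by $\Pi A\Pi$ does not change $q_A(z_i)$, and by (2) it preserves membership in $\mathcal A$. We may therefore assume $\dim H\le m$.

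Write $A=A_1+A_2$, where $A_1$ carries the eigenvalues larger than $\kappa$ and $A_2$ the others. Then $\kappa\operatorname{Tr}A_1+\|A_2\|_2^2\le B^2$. Since $q_{A_2}\ge0$,

$$\phi_i(q_A(z_i))=\phi_i\big(\min\{b,q_{A_1}(z_i)\}+q_{A_2}(z_i)\big).$$

By Theorem 5 the expectation in the lemma is at most $L(\eta B^2+E_1+E_2)$ for every $\eta>0$, where

$$E_1=\mathbb E\sup_{A_1\ge0}\Big[\sum_i\sigma_i\min\{b,q_{A_1}(z_i)\}-\eta\kappa\operatorname{Tr}A_1\Big],$$

$$E_2=\mathbb E\sup_{A_2}\Big[\sum_i\sigma_i\langle A_2,Q_{z_i}\rangle_2-\eta\|A_2\|_2^2\Big].$$

By (3), $E_2\le m/(4\eta)$. The function $s\mapsto\min\{b,s^2\}$ has Lipschitz constant $2\sqrt b$, so Theorem 5 gives

$$E_1\le\mathbb E\sup_{A_1\ge0}\Big[\sum_i\sigma_i\,2\sqrt{b\,q_{A_1}(z_i)}-\eta\kappa\operatorname{Tr}A_1\Big].$$

Let $w$ be a centered Gaussian vector with covariance $\kappa A_1$. Then $\mathbb E|\langle w,z\rangle|=2\sqrt{b\,q_{A_1}(z)}$ and $\mathbb E\|w\|^2=\kappa\operatorname{Tr}A_1$. The last bracket is thus an average over $w$, and we bound it by the supremum:

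$$E_1\le\mathbb E\sup_{w\in H}\Big[\sum_i\sigma_i|\langle w,z_i\rangle|-\eta\|w\|^2\Big]\le\frac m{4\eta}.$$

The second inequality follows from Theorem 5 and (3). It remains to note that $\inf_{\eta>0}(\eta B^2+m/(2\eta))=B\sqrt{2m}$. ■

**Proof of Theorem 1** Let $\phi(t)=\min\{1,(1-Lt)_+\}$, so that $1_{(-\infty,0]}\le\phi\le\psi$. Put $\phi_T(z,r)=\phi(r(1-\|Tz\|^2))$. Then $R(T)-\hat R_\psi(T,S)\le P\phi_T-\hat P\phi_T$. For both labels the function $q\mapsto\phi(r(1-q))$ is constant on $[1+1/L,\infty)$, so Lemma 8 applies with $b=1+1/L$.

Let $t_0=\sqrt{(1/2)\ln(1/\delta)}$. For $j=0,1,\dots$ put

$$B_j=1+j/6,\qquad s_j=4B_j-2\sqrt2B_{j+1}\ge0.7+0.19j.$$

Apply Theorem 4 with $t=2(t_0+s_j)^2$ to the operators with $LN_m(T)\le B_{j+1}$. By Lemma 8, outside an event of probability at most $\delta e^{-2s_j^2}$ they all satisfy

$$\sqrt m\,(P\phi_T-\hat P\phi_T)\le2\sqrt2B_{j+1}+s_j+t_0=4B_j+t_0.$$

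Since $\sum_je^{-2s_j^2}\le\sum_je^{-0.98-0.5j}<1$, this holds for all $j$ with probability at least $1-\delta$. Given $T$, choose $j$ with $B_j\le\max\{1,LN_m(T)\}<B_{j+1}$. ■

Positivity cannot be dropped. Let $e_0,w$ be orthonormal and let $A=\frac B2(Q_{e_0+w}-Q_{e_0-w})$, whose nonzero eigenvalues are $\pm B$. For $z=(e_0+y)/\sqrt2$ with $y\perp e_0$ we get $\langle Az,z\rangle=B\langle w,y\rangle$. These operators of rank two therefore realize all linear functionals of norm $B$ on $e_0^\perp$, and in infinite dimension they shatter order $B^2$ points with margin one.

We will also need Lemma 8 on a logarithmic scale.

**Corollary 9** *For $z_1,\dots,z_m$ in the unit ball,*

$$\mathbb E\sup_{A:\,\Omega(A)\le B^2}\sum_i\sigma_i\ln(1+q_A(z_i))\le8B\sqrt m.$$

**Proof** We have $\ln(1+q)=\int_0^\infty\min\{q,b\}(1+b)^{-2}db$ and $\min\{t^2,2\pi bt\}\le2\pi(1+b)\omega(t)$. Move the supremum under the integral and apply Lemma 8 for each $b$. This gives the bound $2B\sqrt{\pi m}\int_0^\infty(1+b)^{-3/2}db=4B\sqrt{\pi m}$. ■

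### 3.2 Operators as Gaussian Covariances

We represent $A$ by $k$ draws from a Gaussian law with covariance $I+A$. The draws determine $1+q_A(z)$ up to a multiplicative error whose law depends on neither $A$ nor $z$. The relative entropy of the representation is controlled by $\Omega(A)$.

**Lemma 10** *Let $k\ge1$ and let $\xi$ be distributed as $\ln(\chi_k^2/k)$. There are a probability space $(G,\mu)$ and a measurable function $Y(g,z)\ge0$ with the following property. For every positive $A$ of finite rank there is a probability measure $\nu_A$ on $G$ such that*

*(i) $\mathrm{KL}(\nu_A\|\mu)\le k\,\Omega(A)/2$;*

*(ii) for $\|z\|\le1$, the law of $\ln Y(\cdot,z)$ under $\nu_A$ is that of $\ln(1+q_A(z))+\xi$.*

*Moreover $\Pr\{|\xi|>s\}\le2e^{-ks^2/6}$ for $0<s\le1$.*

**Proof** Fix an orthonormal basis $(e_i)$ of $H\oplus\mathbb R$ and let $g=(g_i)$ consist of independent standard normal variables. Put $g(y)=\sum_ig_i\langle y,e_i\rangle$ where the series converges, and $g(y)=0$ elsewhere. This is jointly measurable in $g$ and $y$, and the variables $g(y)$ are jointly Gaussian with covariance $\langle y,y'\rangle$. Let $\tilde z=(z,\sqrt{1-\|z\|^2})$, which is a unit vector.

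Write $A=\sum_jt_jQ_{u_j}$ with finitely many orthonormal $u_j\in H$, and change the law of $g$ by the density

$$\prod_j(1+t_j)^{-1/2}\exp\Big(\frac{t_j\,g(u_j)^2}{2(1+t_j)}\Big).$$

Under the new law the $g(u_j)$ are independent centered normal variables with variances $1+t_j$. For $y$ orthogonal to all $u_j$, the variable $g(y)$ keeps its law and remains independent of them. Decomposing $\tilde z$ accordingly shows that $g(\tilde z)$ is centered normal with variance $1+q_A(z)$. The relative entropy of the new law with respect to the old one is

$$\frac12\sum_j\big(t_j-\ln(1+t_j)\big)\le\frac{\Omega(A)}2.$$

Let $\mu$ and $\nu_A$ be the $k$-fold products of the old and the new law, and let $Y$ be the mean of $g(\tilde z)^2$ over the $k$ copies. This gives (i) and (ii).

The Chernoff bound for $\chi_k^2$ gives $\Pr\{\pm\xi>s\}\le\exp(-\frac k2(e^{\pm s}-1\mp s))$. Since $e^u-1-u\ge u^2/3$ for $|u|\le1$, the last assertion follows. ■

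### 3.3 Bounds for Small Margin Errors

We first fix all parameters. Following Larsen and Schalburg (2025), we split the loss into the expected loss of a randomized classifier and a remainder with a small Lipschitz constant.

**Proposition 11** *Fix $\vartheta_1,\vartheta_{-1}\in\mathbb R$, $\alpha,\tau\in(0,1]$ and $D,t>0$. Put*

$$v_A(z,r)=r\big(\vartheta_r-\ln(1+q_A(z))\big),\qquad\Delta=\frac{D\ln(e/\tau)+t}m.$$

*With probability at least $1-2e^{-t}$, every positive $A$ of finite rank with $\Omega(A)\le\alpha^2D$ and $\hat P\{v_A<\alpha\}\le\tau$ satisfies*

$$P\{v_A\le0\}\le\hat P\{v_A<\alpha\}+140\big(\sqrt{\tau\Delta}+\Delta\big).$$

**Proof** Put $\varepsilon=\tau/4$ and $k=\lceil54\alpha^{-2}\ln(2/\varepsilon)\rceil\le55\alpha^{-2}\ln(8/\tau)$. By Lemma 10, $\Pr\{|\xi|>\alpha/3\}\le\varepsilon$.

Let $f(v)$ be $1$ for $v\le\alpha/3$, $0$ for $v\ge2\alpha/3$, and $\cos^2(\frac{3\pi}{2\alpha}(v-\frac\alpha3))$ in between. Then $f$ is nonincreasing and continuously differentiable, with $|f'|=(3\pi/\alpha)\sqrt{f(1-f)}$.

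Define $\Phi_r(v)=\mathbb Ef(v-r\xi)$. This function is nonincreasing, at least $1-\varepsilon$ for $v\le0$, and at most $\varepsilon$ for $v\ge\alpha$. Since $\sqrt{y(1-y)}$ is concave, Jensen's inequality gives

$$|\Phi_r'|\le\frac{3\pi}\alpha\sqrt{\Phi_r(1-\Phi_r)}.\tag{4}$$

Let $\ell_r$ be $(\Phi_r-\varepsilon)/(1-2\varepsilon)$ truncated to $[0,1]$, and let $\Psi_r=\ell_r-\Phi_r$. Then

$$1_{(-\infty,0]}\le\ell_r\le1_{(-\infty,\alpha)},\qquad|\Psi_r|\le\varepsilon.\tag{5}$$

We claim that $\Psi_r$ has Lipschitz constant $3\pi\sqrt\varepsilon/\alpha$. On the two intervals where $\Phi_r\le\varepsilon$ or $\Phi_r\ge1-\varepsilon$, the function $\ell_r$ is constant and the claim follows from (4). On the interval between them, (4) and $\varepsilon\le1/4$ give

$$|\Psi_r'|=\frac{2\varepsilon}{1-2\varepsilon}|\Phi_r'|\le\frac{6\pi\varepsilon}\alpha\le\frac{3\pi\sqrt\varepsilon}\alpha.$$

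Write $\Phi^A(z,r)=\Phi_r(v_A(z,r))$, and define $\Psi^A$ likewise. By (5),

$$P\{v_A\le0\}-\hat P\{v_A<\alpha\}\le(P-\hat P)\Phi^A+(P-\hat P)\Psi^A.\tag{6}$$

For the first term apply Lemma 6 with $F(g,z,r)=f(r(\vartheta_r-\ln Y(g,z)))$ and $\eta=\sqrt{\Delta/\tau}$, extending $f$ to $\pm\infty$ by continuity. Neither $F$ nor $\mu$ depends on $A$. By Lemma 10 we have $F_{\nu_A}=\Phi^A$ and

$$\mathrm{KL}(\nu_A\|\mu)\le28D\ln(8/\tau)\le60D\ln(e/\tau).$$

By (5), $\hat P\Phi^A\le\tau+\varepsilon\le2\tau$. So with probability at least $1-e^{-t}$, all $A$ under consideration satisfy

$$(P-\hat P)\Phi^A\le2\eta\tau+60(1+1/\eta)\Delta=62\sqrt{\tau\Delta}+60\Delta.$$

For the second term apply Theorem 4 to the class $\{\Psi^A:\Omega(A)\le\alpha^2D\}$, followed by Theorem 5 and Corollary 9. With probability at least $1-e^{-t}$, uniformly over this class,

$$(P-\hat P)\Psi^A\le\frac2m\cdot\frac{3\pi\sqrt\varepsilon}\alpha\cdot8\alpha\sqrt{Dm}+2\varepsilon\sqrt{\frac t{2m}}\le77\sqrt{\tau\Delta}.$$

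Substitution in (6) completes the proof. ■

It remains to discard the small eigenvalues and to make the bound uniform in its parameters.

**Proof of Theorem 2** For all integers $n\ge3$, $d\ge1$ and $i\ge0$ apply Proposition 11 with

$$\vartheta_1=\ln(2-2/n),\quad\vartheta_{-1}=\ln2,\quad\alpha=\frac1{3n},\quad D=72d,\quad\tau=2^{-i},\quad t=\ln\frac1\delta+n+d+i.$$

The failure probabilities sum to less than $\delta$. Suppose that none of these failures occurs, and let $T,\gamma,d,p$ be as in the theorem.

If $\lambda_1<1$, then $R(T)=R(0)$ and $p\ge\hat R^1(0,S)$. The asserted bound is nondecreasing in $p\in[0,1]$ and in $d\in[1,m]$, so this case follows from the case $T=0$, $\gamma=1$. We may thus assume that either $\lambda_1\ge1$, or $T=0$ and $\gamma=1$.

Choose an integer $n\in[3/\gamma,4/\gamma]$. If $\lambda_1\ge1$ then $d\ge\lfloor4/\gamma^2\rfloor\ge n$, and otherwise $n\le4$. In both cases $n\le4d$.

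Let $A=(T^*T-\gamma/2)_+$. Since $y\le2\lfloor y\rfloor$ for $y\ge1$,

$$\Omega(A)\le\sum_{\lambda_j>\gamma/2}\omega(\lambda_j)\le\frac{\gamma^2d}2\le\frac{8d}{n^2}=\alpha^2D.$$

We also have $q_A(z)\le\|Tz\|^2\le q_A(z)+2/n$ and $\gamma\ge3/n$. This has two consequences.

- If the margin of $T$ is at most $0$, then $q_A(z)\ge1-2/n$ for $r=1$ and $q_A(z)\le1$ for $r=-1$. In both cases $v_A\le0$.
- If the margin of $T$ is at least $\gamma$, then $q_A(z)\le1-3/n$ for $r=1$ and $q_A(z)\ge1+1/n$ for $r=-1$. The logarithm has derivative at least $1/3$ on $[1,3]$, so in both cases $v_A\ge\alpha$.

Hence $R(T)\le P\{v_A\le0\}$ and $\hat P\{v_A<\alpha\}\le p$. Choose $i$ such that $\tau/2<\max\{p,d/m\}\le\tau$. Since $i\le2\ln(e/\tau)$ and $n\le4d$, Proposition 11 gives

$$R(T)\le p+140(\sqrt{\tau\Delta}+\Delta),\qquad\Delta\le\frac{79\,d\ln(e/\tau)+\ln(1/\delta)}m.$$

Let $\Delta_0=(d\ln(em/d)+\ln(1/\delta))/m$. As $\tau\ge d/m$, we have $\Delta\le79\Delta_0$. If $p<d/m$, then $\tau\le2\Delta_0$, and $\sqrt{\tau\Delta}$ is also at most a constant times $\Delta_0$. If $p\ge d/m$, then $p\le\tau\le2p$, and $\tau\Delta\le158\,p\,(d\ln(e/p)+\ln(1/\delta))/m$. ■

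## 4. Lower Bounds

In this section $H$, $\mathcal X$, $\lambda$ and $a$ are as in Theorem 3. Every $z$ in the unit ball is the difference of the pair $(z/2,-z/2)\in\mathcal X^2$, so we can describe oracles by the law of $(z,r)$.

### 4.1 Operators with a Prescribed Spectrum

All three lower bounds use the same configuration. Its points are arranged in groups, and by turning its eigenvectors an operator can lengthen one arbitrary point in each group without affecting the others.

**Lemma 12** *Let $\beta\in[0,1]$ and $s>0$ with $\beta+s\ge1$, and let $1\le n\le\lceil d(\lambda,s/a)/2\rceil$. There are distinct points $z_{l,i}$ in the unit ball, for $1\le l\le n$ and $i\in\mathbb N$, such that for every selection $(i_1,\dots,i_n)\in\mathbb N^n$ some $T\in\mathcal O(\lambda)$ satisfies*

$$\|Tz_{l,i}\|^2\ge\beta+s\ \text{ if }i=i_l,\qquad\|Tz_{l,i}\|^2=\beta\ \text{ if }i\ne i_l.$$

**Proof** Put $n_j=\lfloor a^2\omega(\lambda_j)/s^2\rfloor$, so that $\sum_jn_j=d(\lambda,s/a)$. One of the sets $\{1\}$ and $\{j\ge2:n_j\ge1\}$, which we call $J$, satisfies $\sum_{j\in J}n_j\ge n$. We construct $n_j$ groups for each $j\in J$, indexed by disjoint sets $I_j$. Surplus groups can be discarded.

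Take an orthonormal system consisting of vectors $f_j$ and $e_{l,i}$. Set

$$\theta_1=a,\quad\beta_1=\beta,\qquad\theta_j=\tfrac12,\quad\beta_j=\min\{\beta,a\lambda_j/2\}\quad(j\ge2).$$

For $j\in J$ and $l\in I_j$ define

$$z_{l,i}=\sqrt{\frac{\beta_j}{(1-\theta_j)\lambda_j}}\,f_j+\sqrt{\frac{\beta-\beta_j}{\lambda_1}}\,f_1+\sqrt a\,e_{l,i}.$$

Recall that $1/\lambda_1=1-2a$. For $j=1$ the middle term vanishes and $\|z_{l,i}\|^2\le(1-2a)/(1-a)+a\le1$. For $j\ge2$ we have $\|z_{l,i}\|^2\le a+(1-2a)+a=1$.

Given a selection, put

$$u_j=\sqrt{1-\theta_j}\,f_j+\sqrt{\theta_j/n_j}\sum_{l\in I_j}e_{l,i_l}\quad(j\in J),\qquad u_j=f_j\quad(j\notin J).$$

The $u_j$ are orthonormal, so $T=\sum_j\sqrt{\lambda_j}\,Q_{u_j}$ belongs to $\mathcal O(\lambda)$. Note that $u_1=f_1$ unless $J=\{1\}$. For $l\in I_j$ we obtain

$$\|Tz_{l,i}\|^2=\beta-\beta_j+\big(\sqrt{\beta_j}+1_{\{i=i_l\}}\sqrt{y_j}\big)^2,\qquad y_j=\frac{a\theta_j\lambda_j}{n_j}\ge\frac{s^2\theta_j\lambda_j}{a\,\omega(\lambda_j)}.$$

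It remains to show that $2\sqrt{\beta_jy_j}+y_j\ge s$. Suppose first that $\beta_j=\beta$. From $\theta_j\ge a$ and $\omega(\lambda_j)\le\lambda_j$ we get $y_j\ge s^2$, and $2\sqrt\beta\,s+s^2\ge s(\beta+s)\ge s$. Otherwise $j\ge2$ and $\beta_j=a\lambda_j/2$. Then $\omega(\lambda_j)\le\lambda_j^2$ gives $y_j\ge s^2/(2a\lambda_j)$, and so $2\sqrt{\beta_jy_j}\ge s$. ■

### 4.2 Construction of the Oracles

We use the following consequence of Markov's inequality twice. If each of $n$ events fails with probability at most $1/e$, then at least $n/4$ of them occur with probability at least $1-4/(3e)>1/2$.

**Proof of Theorem 3** (i) Let $W=\sum_{j\le m}\omega(\lambda_j)$ and $s=a\sqrt{W/(3m)}$. Then

$$d(\lambda,s/a)\ge\sum_{j\le m}\Big(\frac{3m\,\omega(\lambda_j)}W-1\Big)=2m,$$

so Lemma 12 applies with $\beta=1$ and $n=m$. Let the oracle be uniform on the points $z_{l,i}$ with $i\le M$, all labeled $-1$.

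A group is missed by the sample with probability $(1-1/m)^m\le1/e$. So with probability at least $1/2$ the sample meets at least $m/4$ groups. Select a sample point in each of these groups and an arbitrary point in each of the others. The resulting $T$ has margin at least $s$ on the selected points and margin $0$ elsewhere. Thus

$$R(T)\ge1-\frac1M,\qquad\hat R_{h_\gamma}(T,S)\le1-\frac14\min\{1,s/\gamma\}.$$

For $M$ large enough the difference is at least $\frac15\min\{1,s/\gamma\}$. Finally $\kappa\le4\pi$ because $L\ge1$, so $W\ge N_m(T)^2/(4\pi)$.

(ii) As in the lower bound of Grønlund et al. (2020) for halfspaces, we let $T$ err on points which are rare in the sample. Apply Lemma 12 with $\beta=1-\gamma$, $s=\gamma$ and $n=\lceil d/2\rceil$, and put $y=m/n\ge1$. Let the oracle be uniform on the $z_{l,i}$ with $i\le M$, all labeled $1$. Call such a point *light* if it occurs at most $(1-\varepsilon)y/M$ times in the sample.

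Suppose that $M\ge2$ and $\varepsilon\in(0,1]$ are such that each point is light with probability at least $1/M$. By Lemma 7 (ii), a group has no light point with probability at most $(1-1/M)^M\le1/e$. So with probability at least $1/2$, at least $n/4$ groups contain a light point. Select one in each such group, and select the index $M+1$ in the other groups.

The resulting $T$ errs on the selected points and has margin exactly $\gamma$ on the others. A selected light point has probability $1/(nM)$ and empirical frequency at most $(1-\varepsilon)/(nM)$. Hence

$$\hat R^\gamma(T,S)\le\frac{1-\varepsilon}M,\qquad R(T)-\hat R^\gamma(T,S)\ge\frac\varepsilon{4M}.\tag{7}$$

We make two choices of $M$ and $\varepsilon$.

First take $\varepsilon=1$ and $M=\lceil4y/\ln(ey)\rceil$. From $\ln u\le2\sqrt u/e$ and $\ln(ey)\le y$ we get $\sqrt{ey}\le M\le5y/\ln(ey)$. A point is light with probability

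$$\Big(1-\frac1{nM}\Big)^m\ge e^{-2y/M}\ge(ey)^{-1/2}\ge\frac1M.$$

So (7) gives margin error zero and a difference of at least $G_1/20$, where $G_1=\ln(ey)/y$. This settles the case $\tau=0$.

For $\tau>0$ consider also $M=\lceil e^{27}/\tau\rceil$, and put

$$G_2=\sqrt{\frac{\ln M}{My}}\ge\sqrt{\frac{\tau\ln(e/\tau)}{2e^{27}y}}.$$

If $M\ln M\le y$, take $\varepsilon=\sqrt{M\ln M/(9y)}\le1/3$. Then $\varepsilon^2y/M=(\ln M)/9\ge3$, and by Lemma 7 (i) each point is light with probability at least $1/M$. So (7) gives margin error at most $\tau$ and a difference of at least $G_2/12$.

If $M\ln M>y$, then $G_2\le G_1$. For $M\le ey$ this follows from $G_2\le(\ln M)/y$, and for $M>ey$ it follows from $(\ln M)/M\le\ln(ey)/(ey)$.

In every case one of the two oracles gives a difference of at least $(G_1+G_2)/40$. Since $m/d\le y\le2m/d$, this proves (ii).

(iii) Apply Lemma 12 with $\beta=1-\gamma$, $s=2\gamma$ and $n=2m$. By selecting $i_l\in\{1,2\}$, every labeling of $z_{1,1},\dots,z_{n,1}$ is realized with margin $\gamma$ by a member of $\mathcal O(\lambda)$. Let the oracle be uniform on these points, with a labeling chosen uniformly at random. A test point lies outside the sample with probability at least $1/2$, and any prediction then errs with probability at least $1/2$. So some fixed labeling gives expected risk at least $1/4$. ■

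## 5. Regularized Objectives

The algorithm of Maurer (2008) minimizes $\hat R_{h_\gamma}(T,S)+\eta\|T^*T\|_2$ for a parameter $\eta>0$. Theorem 1 suggests the objective

$$\Lambda(T)=\hat R_{h_\gamma}(T,S)+\eta\,\Gamma(T),\qquad\Gamma(T)=\sum_j\frac{\lambda_j^2}{1+\lambda_j}.$$

By (2) it suffices to minimize over operators on the span of the $z_i$, where a minimizer exists by continuity and coercivity. On that span, with $A=T^*T$, we have $\Gamma(T)=\operatorname{Tr}(A-I+(I+A)^{-1})$. The problem is therefore convex in $A$.

For $\gamma\le1$ and $L=1/\gamma$ we have $N_m(T)^2\le8\pi\Gamma(T)$. Theorem 1 and the inequality of arithmetic and geometric means show that, with probability at least $1-\delta$, all compact $T$ satisfy

$$R(T)\le\Lambda(T)+\frac{32\pi}{\eta\gamma^2m}+\frac{4+\sqrt{(1/2)\ln(1/\delta)}}{\sqrt m}.\tag{8}$$

**Proposition 13** *Let $H$ and $\mathcal X$ be as in Theorem 3, let $\gamma\in(0,1]$ and let $B\ge4$ be an integer. There is an oracle with the following properties.*

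*(i) If $m\le B^2/1024$, then almost surely, for every $\eta>0$, every minimizer of $\hat R_{h_\gamma}(T,S)+\eta\|T^*T\|_2$ has risk greater than $0.49$.*

*(ii) If $\eta=10/(\gamma\sqrt{Bm})$, then with probability at least $1-\delta$ every minimizer of $\Lambda$ has risk at most*

$$\frac{21\sqrt B/\gamma+4+\sqrt{(1/2)\ln(1/\delta)}}{\sqrt m}.$$

**Proof** Let $M=4B^2$ and let $e_{-M},\dots,e_M$ be orthonormal. The oracle draws $r\in\{-1,1\}$ and $i\in\{1,\dots,M\}$ uniformly and independently. It returns $z=e_{-i}/\sqrt2$ if $r=1$, and $z=\sqrt{2/B}\,e_0+e_i/\sqrt2$ if $r=-1$.

The operator $T_0=\sqrt B\,Q_{e_0}$ has margin $1$ on all these points, and $\Gamma(T_0)\le B$. So $\min\Lambda\le\eta B$, and (ii) follows from (8).

For (i) let $T_1=2\sum_iQ_{e_i}$, summed over the distinct indices of the dissimilar examples in $S$. It has margin $1$ on the sample, and $\|T_1^*T_1\|_2\le4\sqrt m$. Every minimizer $T$ therefore satisfies $\|T^*T\|_2\le4\sqrt m\le B/8$. In particular $\sqrt{2/B}\,\|Te_0\|\le1/2$.

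It follows that $T$ can classify the $i$-th dissimilar point correctly only if $\|Te_i\|^2>1/2$. Since $\sum_i\|Te_i\|^4\le\|T^*T\|_2^2\le16m$, there are at most $64m\le M/64$ such indices. Hence $R(T)\ge63/128$. ■

## 6. Related Work

The framework, the bound (1) and the identification of $z$ with $Q_z$ are taken from Maurer (2008). Proposition 12 of that paper shows that restricting a Hilbert-Schmidt ball to positive operators changes its Rademacher average by at most a constant factor. This is consistent with Lemma 8, where positivity is used after clipping and allows a much larger class at the same cost. One of the reasons given there against the trace norm $\|T\|_2^2$ is that substituting it loosens (1). Theorem 1 shows that its square root suffices, up to the factor $\sqrt\kappa$.

Later bounds for metric learning include those of Verma and Branson (2015) for the Frobenius norm and of Cao et al. (2016) for general matrix norms. Jain et al. (2017) and Tatli et al. (2025) treat triplet comparisons, also under trace norm constraints, and Kozdoba and Mannor (2021) treat nonlinear embeddings. The norm-based complexity terms in these works are homogeneous of degree two in the embedding. Some of them exploit the dimension or the distribution of the data, which we do not attempt. The spectral dimension of Sabato et al. (2010) likewise refers to the covariance of the data and not to the hypothesis.

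For halfspaces, the dependence on the margin error which appears in Theorem 2 was shown to be necessary by Grønlund et al. (2020) and sufficient by Larsen and Schalburg (2025). We have borrowed the use of rarely sampled points from the former and the decomposition behind (6) from the latter. What is new is the complexity $d(\lambda,s)$, the estimates which produce it, and the lower bounds for a prescribed spectrum.

Several other ingredients have precedents. Gaussian posteriors were used for margin bounds by Langford and Shawe-Taylor (2002) and McAllester (2003), who place the hypothesis in the mean, whereas we place it in the covariance. The identification of a Mahalanobis metric with a Gaussian law, with relative entropy as a regularizer, is due to Davis et al. (2007). Inequalities like (4) underlie the fast rates of Srebro et al. (2010). Writing a Euclidean norm as a Gaussian average, as in Lemma 8, is classical. Arvanitakis et al. (2026) use a related projection to one dimension, and a lower bound assembled from independent linear problems, to determine the VC dimension of triplet comparisons with a margin on a finite set of items.

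## 7. Conclusion

The number of examples needed to learn a similarity operator with margin $\gamma$ is a sum of contributions from the eigenvalues of $T^*T$. Up to constant factors, an eigenvalue $t$ contributes $t/\gamma^2$ if it exceeds one, $t^2/\gamma^2$ if it lies between a multiple of the margin and one, and nothing if it is below half the margin.

Some gaps remain. Theorem 2 and its lower bound evaluate the dimension at scales which differ by a constant factor, and the lower bounds deteriorate as $\lambda_1$ decreases to one. The logarithms in Theorem 2 are necessary for uniform bounds, but a particular algorithm might avoid them, as the hard-margin support vector machine does for halfspaces (Hanneke and Kontorovich, 2026). The regularizer $\Gamma$ has not been tested on data.

## Appendix A. Notation Table

| Notation | Short Description | Section |
|---|---|---|
| $z$, $r$ | difference $x-x'$ and label of a pair | 1.1 |
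| $R$, $\hat R_\psi$, $\hat R^\gamma$ | risk, empirical estimate, margin error | 1.1 |
| $h_\gamma$ | hinge loss | 1.1 |
| $\lambda$ | ordered eigenvalues of $T^*T$ | 1.2 |
| $N_m(T)$ | complexity in Theorem 1 | 1.2 |
| $\omega(t)$ | $\min\{t,t^2\}$ | 1.2 |
| $d(\lambda,s)$ | $\sum_j\lfloor\omega(\lambda_j)/s^2\rfloor$ | 1.2 |
| $\mathcal O(\lambda)$ | compact operators with spectrum $\lambda$ | 1.3 |
| $a$ | $(1-1/\lambda_1)/2$ | 1.3 |
| $Q_z$, $q_A$ | outer product, quadratic form | 2.1 |
| $\Omega(A)$ | $\sum_j\omega(\lambda_j(A))$ | 2.1 |
| $P$, $\hat P$ | expectation, sample mean | 2.2 |
| $\Gamma$, $\Lambda$ | regularizer, objective | 5 |
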